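\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{notation}{Notation}
\newtheorem{definition}{Definition}

\newcommand{\xt}{x_{\mathrm t}}
\newcommand{\yt}{y_{\mathrm t}}
\newcommand{\xr}{x^{\mathrm r}}
\newcommand{\Oh}{\mathcal O}

\title{An Elementary Convergence Proof for the\\ Iterative Bayesian Robbins--Monro Sequence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Liu, Ma, and Goetz that the iterative Bayesian Robbins--Monro (IBRM) sequence converges almost surely. The proof follows the distance from the iterate to a small ball around the root. For this distance, the drift controls the expected absolute value of the noise term, so that the noise series converges absolutely. No martingale convergence theorem, maximal inequality, law of large numbers, or earlier result on stochastic approximation is needed. One argument covers every dimension, every step parameter, and both classes of priors of the original work, under weaker assumptions. We also compare the convergence rate with that of the standard sequence and show that the original statement for normal priors requires a growth condition.
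\end{abstract}

\section{Introduction}

Many estimation problems ask for the input $\xt$ at which an unknown function $f$ takes a prescribed value $\yt$, although every evaluation $y_i=f(x_i)+\varepsilon_i$ carries a random error. The method of Robbins and Monro \cite{rm} corrects the current estimate after each evaluation by
\[
x_{i+1}=x_i-s_i(y_i-\yt),
\]
with positive step sizes such that
\begin{equation}\label{steps}
\sum_{i=1}^\infty s_i=\infty,\qquad \sum_{i=1}^\infty s_i^2<\infty .
\end{equation}

Liu, Ma, and Goetz added a prior distribution for $\xt$ to this method \cite{prior}. They subsequently let the prior be updated after every observation, which gives the iterative Bayesian Robbins--Monro (IBRM) sequence \cite{ibrm}. Their main result is that this sequence converges almost surely (a.s.) in one and in several dimensions \cite[Theorems 3.4 and 4.1]{ibrm}. They write the sequence as a perturbed Robbins--Monro recursion and expand the error into three terms built from products of slopes. These terms are estimated with two lemmas, which are deduced from the convergence of the standard sequence. For the noise term, their argument addresses only the second moment, so a further step is needed for an almost sure limit.

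Once the perturbed recursion is available, general theory offers other routes, each of which rests on a probabilistic limit theorem. The quickest to quote is the method of Gladyshev \cite{glad} and of Robbins and Siegmund \cite{rs}, which uses supermartingale convergence. Blum's proof \cite{blum} uses a conditional form of Kolmogorov's theorem on random series. So does the proof of Dvoretzky's theorem \cite{dvo} by Derman and Sacks \cite{ds}, which Vajjha et al.\ chose for formalisation as the shortest they knew \cite{vajjha}. Its recent extension by Jiang and Xiao likewise uses martingale convergence \cite{jx}. Pathwise approaches \cite{wck,krv} reduce the problem to a strong law for the noise, which must then be verified. Chandak's elementary analysis of contractive maps controls the trajectories through the Azuma--Hoeffding inequality \cite{chandak}.

The proof below removes this step. It reaches an almost sure statement solely through the fact that a nonnegative series with finite expectation is a.s.\ finite. Several ingredients are borrowed. The reduction to a perturbed recursion is the idea of \cite{ibrm}, which we rederive in exact form. Summing the expected decrease of a squared error goes back to \cite{rm}. Disregarding a small ball around the root is Dvoretzky's device, and truncated distances are familiar from proofs of his theorem \cite{dvo,rs}. The closing argument about sequences with summable increases is standard in quasi-Fej\'er analysis \cite{comb}. Our contribution is the observation that, with a fixed ball, the noise term is \emph{absolutely} summable, so no cancellation between different steps has to be established. We have not found this shortcut in the literature.

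Section \ref{dev} defines the sequence and derives its recursion. Section \ref{main} proves convergence in all dimensions and then treats the rate. Section \ref{mono} considers scalar functions that are merely monotone, and Section \ref{con} concludes. The complete convergence proof consists of Lemma \ref{rec} and Theorem \ref{thm}.

\section{Sequence development}\label{dev}

\begin{notation}
We work in $\mathbb R^q$, $q\ge1$, with the Euclidean norm and inner product. The normal density with mean $\mu$ and covariance $\Sigma$ is written $\mathcal N(x\mid\mu,\Sigma)$. All constants are deterministic.
\end{notation}

Let $f:\mathbb R^q\to\mathbb R^q$ be a Borel function with $f(\xt)=\yt$. Given a starting point $x_1$, a parameter $s>0$, and a prior $P$, the IBRM sequence is defined by $y_k=f(x_k)+\varepsilon_k$ and
\begin{equation}\label{ibrm}
x_{i+1}\in\operatorname*{argmax}_x\left(P(x)\prod_{k=1}^i\mathcal N\Bigl(x\Bigm|x_k-s(y_k-\yt),\frac1{k^2}I\Bigr)\right).
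\end{equation}

\begin{assumption}\label{aprior}
The prior satisfies $\ln P(x)=\psi(x)-\frac\tau2\|x\|^2$, where $\tau\ge0$ and $\psi$ is Lipschitz with constant $J$.
\end{assumption}

Both classes of priors in \cite{ibrm} have this form. A positive differentiable prior with $\|\nabla P/P\|\le J$ corresponds to $\tau=0$, and a normal prior on $\mathbb R$ corresponds to an affine $\psi$. The objective in (\ref{ibrm}) is positive, continuous, and vanishes at infinity, so it has a maximiser. Ties may be broken by any Borel rule based on the observations so far. Thus $x_i$ is a function of $\varepsilon_1,\dots,\varepsilon_{i-1}$.

\begin{notation}
Put $W_i=\tau+\sum_{k=1}^ik^2$ and $s_i=si^2/W_i$. Then $s_i=3s/i+\Oh(i^{-2})$, so (\ref{steps}) holds.
\end{notation}

\begin{lemma}\label{rec}
Under Assumption \ref{aprior}, there is a constant $B$ such that, for all $i\ge1$,
\begin{equation}\label{eqrec}
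x_{i+1}=x_i-s_i(y_i-\yt+b_i)\qquad\text{with}\qquad\|b_i\|\le B/i^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let
\[
g_i=W_ix_{i+1}-\sum_{k=1}^ik^2\bigl(x_k-s(y_k-\yt)\bigr),\qquad g_0=\tau x_1 .
\]
For $i\ge1$, the logarithm of the objective in (\ref{ibrm}) is $\psi$ plus a quadratic function whose gradient at $x_{i+1}$ is $-g_i$. Hence $\|g_i\|\le J$, as otherwise a short move in the direction $-g_i$ would increase the objective. Subtraction gives
\[
g_i-g_{i-1}=W_i(x_{i+1}-x_i)+si^2(y_i-\yt),
\]
which is (\ref{eqrec}) with $b_i=(g_{i-1}-g_i)/(si^2)$.
\end{proof}

\section{Iterative Bayesian Robbins--Monro sequence in any dimension}\label{main}

\subsection{Convergence analysis}

\begin{assumption}\label{afun}
There is a constant $L$ with $\|f(x)-\yt\|\le L(1+\|x-\xt\|)$ for all $x$. For every $\delta>0$,
\begin{equation}\label{inward}
\inf_{\|x-\xt\|\ge\delta}\frac{\langle f(x)-\yt,\,x-\xt\rangle}{\|x-\xt\|}>0 .
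\end{equation}
\end{assumption}

\begin{assumption}\label{anoise}
There is a constant $d\ge0$ such that $E[\varepsilon_i\mid x_i]=0$ and $E[\|\varepsilon_i\|^2\mid x_i]\le d^2$ for all $i$.
\end{assumption}

Corollary \ref{cor} checks that these assumptions follow from those of the original theorem.

\begin{theorem}\label{thm}
Under Assumptions \ref{aprior}--\ref{anoise}, the IBRM sequence converges to $\xt$ a.s.
\end{theorem}

\begin{proof}
By translating (\ref{eqrec}), we may take $\xt=\yt=0$. Fix $\delta>0$, call the infimum in (\ref{inward}) $2\eta$, and choose $h$ with $B/h^2\le\eta$. Let $\pi_i$ be the point of the ball $\{\|x\|\le\delta\}$ nearest to $x_i$, and put
\[
w_i=x_i-\pi_i,\qquad D_i=x_{i+1}-x_i=-s_i\bigl(f(x_i)+b_i+\varepsilon_i\bigr).
\]
The vector $w_i$ is zero if $x_i$ lies in the ball and is a positive multiple of $x_i$ otherwise. Therefore $\langle w_i,f(x_i)+b_i\rangle\ge\eta\|w_i\|$ for $i\ge h$. Since $\pi_i$ belongs to the ball, $\|w_{i+1}\|\le\|x_{i+1}-\pi_i\|=\|w_i+D_i\|$. Squaring yields
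\begin{equation}\label{key}
\|w_{i+1}\|^2\le\|w_i\|^2-2\eta s_i\|w_i\|-2s_i\langle w_i,\varepsilon_i\rangle+\|D_i\|^2,\qquad i\ge h .
\end{equation}

We first use (\ref{key}) in expectation. Let $V_i=1+E\|w_i\|^2$. As $\|f(x_i)\|\le L(1+\delta+\|w_i\|)$, there is a constant $C$ with $E\|D_i\|^2\le Cs_i^2V_i$ for all $i$. In particular, every $V_i$ is finite by induction. Because $w_i$ is a function of $x_i$, the term $\langle w_i,\varepsilon_i\rangle$ has mean zero, and so
\[
V_{i+1}+2\eta s_iE\|w_i\|\le V_i+Cs_i^2V_i,\qquad i\ge h .
\]
These $V_i$ are thus bounded by $V_h\prod_k(1+Cs_k^2)<\infty$, and summation over $i$ gives
\begin{equation}\label{sums}
\sum_is_iE\|w_i\|<\infty,\qquad\sum_iE\|D_i\|^2<\infty .
\end{equation}

We now use (\ref{key}) along a path. It shows that $\|w_i\|^2$ increases in one step by at most
\[
U_i=2s_i\|w_i\|\,\|\varepsilon_i\|+\|D_i\|^2 .
\]
Assumption \ref{anoise} gives $E[\|w_i\|\,\|\varepsilon_i\|]\le d\,E\|w_i\|$. By (\ref{sums}), both $\sum_is_i\|w_i\|$ and $\sum_iU_i$ have finite expectation and hence are finite a.s. Take a path on which they are finite. Since $\sum_is_i=\infty$, some subsequence of $w_n$ tends to zero. Letting $n\to\infty$ along this subsequence in
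\[
\limsup_{i\to\infty}\|w_i\|^2\le\|w_n\|^2+\sum_{k\ge n}U_k
\]
shows that $w_i\to0$. Hence $\limsup_i\|x_i\|\le\delta$ a.s., and taking $\delta=1,\frac12,\frac13,\dots$ finishes the proof.
\end{proof}

\begin{corollary}[{\cite[Theorems 3.4 and 4.1]{ibrm}}]\label{cor}
Let $P$ be positive and differentiable with $\|\nabla P/P\|\le J$. Let $f$ be continuously differentiable with symmetric Jacobian and $mI\preceq\nabla f\preceq MI$, where $0<m\le M$. Let the $\varepsilon_i$ be independent and centred with $\sup_iE\|\varepsilon_i\|^2<\infty$, as is the case for the bounded symmetric noise of \cite{ibrm}. Then $x_i\to\xt$ a.s.\ for every $q\ge1$, $s>0$, and $x_1$.
\end{corollary}

\begin{proof}
Assumption \ref{aprior} holds with $\tau=0$, and Assumption \ref{anoise} holds because $\varepsilon_i$ is independent of $x_i$. For all $x$ and $z$,
\begin{equation}\label{mean}
f(x)-f(z)=A(x-z),\qquad A=\int_0^1\nabla f\bigl(z+t(x-z)\bigr)\,\mathrm dt,
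\end{equation}
where $A$ is symmetric with eigenvalues in $[m,M]$. With $z=\xt$, this gives Assumption \ref{afun} with $L=M$ and an infimum of at least $m\delta$.
\end{proof}

\begin{remark}
The role of the ball is visible in (\ref{key}). For the usual error $\|x_i-\xt\|^2$, the drift in the setting of Corollary \ref{cor} is quadratic in the distance, whereas the noise term is linear and dominates near the root. In (\ref{key}), both are linear in $\|w_i\|$, so the single series $\sum_is_iE\|w_i\|$ controls both.
\end{remark}

\begin{remark}
The proof uses no property of the step sizes other than (\ref{steps}). With $b_i=0$, it therefore also proves the a.s.\ convergence of the standard Robbins--Monro sequence, which \cite{ibrm} takes as an input.
\end{remark}

\subsection{Convergence rate analysis}

Liu, Ma, and Goetz further state that the IBRM sequence and the standard sequence have the same long-run rate \cite[Theorems 3.6 and 4.2]{ibrm}. They argue by enclosing the error between those for linear functions with slopes $m$ and $M$. This subsection, which is not needed for convergence, gives a precise form of that comparison.

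\begin{definition}
The standard sequence with the same start, step sizes, and noise is
\[
\xr_1=x_1,\qquad\xr_{i+1}=\xr_i-s_i\bigl(f(\xr_i)+\varepsilon_i-\yt\bigr).
\]
\end{definition}

\begin{notation}
For $\lambda,\beta>0$, put $R_i(\lambda,\beta)=i^{-\lambda}\sum_{k=1}^ik^{\lambda-\beta-1}$. Its exact order is $i^{-\min(\lambda,\beta)}$ if $\lambda\ne\beta$ and $i^{-\beta}\ln i$ if $\lambda=\beta$.
\end{notation}

The following estimate is of the type introduced by Chung \cite{chung}.

\begin{lemma}\label{scalar}
Let $a_i\ge0$, $K>0$, and $\rho_i=1-\lambda/i+\Oh(i^{-2})$. If $a_{i+1}\le\rho_ia_i+Ki^{-\beta-1}$ for all large $i$, then $a_i=\Oh(R_i(\lambda,\beta))$. If the reverse inequality holds for all large $i$, then $R_i(\lambda,\beta)=\Oh(a_i)$.
\end{lemma}

\begin{proof}
Choose $h$ such that the inequality holds and $\rho_i>0$ for $i\ge h$. Taking logarithms shows that $\Pi_i=\prod_{k=h}^{i-1}\rho_k$ has exact order $i^{-\lambda}$. Divide the inequality by $\Pi_{i+1}$ and sum. This bounds $a_i/\Pi_i$ from above, respectively from below, by $a_h+K\sum_{k=h}^{i-1}k^{-\beta-1}/\Pi_{k+1}$, which has exact order $i^\lambda R_i(\lambda,\beta)$.
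\end{proof}

\begin{theorem}\label{rate}
Let Assumption \ref{aprior} hold, let $f$ and the noise be as in Corollary \ref{cor}, and suppose $E\|\varepsilon_i\|^2=d^2>0$ for all $i$. There is a constant $C$ such that, for all large $i$,
\begin{gather}
\|x_i-\xr_i\|\le CR_i(3sm,2)\quad\text{on every path},\label{couple}\\
C^{-1}R_i(6sM,1)\le E\|x_i-\xt\|^2\le CR_i(6sm,1).\label{mse}
\end{gather}
The bounds (\ref{mse}) also hold for $\xr_i$. If $6sm>1$, both mean squared errors have exact order $1/i$, and their ratio tends to $1$.
\end{theorem}

\begin{proof}
Take $\xt=\yt=0$ and put $T_i(x)=x-s_if(x)$. By (\ref{mean}), every $T_i$ is Lipschitz, and once $Ms_i\le1$,
\begin{equation}\label{lip}
(1-Ms_i)\|x-z\|\le\|T_i(x)-T_i(z)\|\le(1-ms_i)\|x-z\| .
\end{equation}
The noise cancels in the difference
\[
x_{i+1}-\xr_{i+1}=T_i(x_i)-T_i(\xr_i)-s_ib_i .
\]
Hence the supremum $a_i$ of $\|x_i-\xr_i\|$ over all paths is finite and eventually satisfies $a_{i+1}\le(1-ms_i)a_i+Bs_i/i^2$. Lemma \ref{scalar} gives (\ref{couple}).

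The proof of Theorem \ref{thm} shows that $E\|x_i\|^2$ is bounded. Since $s_ib_i=\Oh(i^{-3})$ uniformly and $\varepsilon_i$ is independent of $x_i$,
\[
E\|x_{i+1}\|^2=E\|T_i(x_i)\|^2+s_i^2d^2+\Oh(i^{-3}).
\]
The same identity holds for $\xr_i$ without the last term. Now (\ref{lip}) with $z=0$ and Lemma \ref{scalar} give (\ref{mse}) for both sequences. If $6sm>1$, both bounds in (\ref{mse}) have order $1/i$, while the bound in (\ref{couple}) is $o(i^{-1/2})$. The triangle inequality in $L^2$ then gives the limit of the ratio.
\end{proof}

\begin{remark}
If $6sm\le1$ and $m<M$, the two bounds in (\ref{mse}) have different orders. Each is attained, as Theorem \ref{rate} shows when applied to a linear function of slope $m$ or $M$. The assertion in \cite{ibrm} that these two linear problems share a rate thus requires $6sm>1$. For smaller $s$, we claim only (\ref{couple}) and the common bounds (\ref{mse}).
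\end{remark}

\section{One-dimensional sequence with a monotone function}\label{mono}

For a normal prior, \cite[Theorem 3.1]{ibrm} asserts convergence for increasing $f$ without bounds on the slope, by appeal to the standard sequence. Theorem \ref{thm} contains this case under the linear growth condition of the classical theory \cite{blum}.

\begin{corollary}\label{cormono}
Let $f:\mathbb R\to\mathbb R$ be nondecreasing and of at most linear growth, and let $\xt$ be the only solution of $f(x)=\yt$. Under Assumption \ref{anoise}, $x_i\to\xt$ a.s.\ for every normal prior and for every other prior that satisfies Assumption \ref{aprior}.
\end{corollary}

\begin{proof}
The infimum in (\ref{inward}) equals $\min\{f(\xt+\delta)-\yt,\ \yt-f(\xt-\delta)\}>0$.
\end{proof}

\begin{remark}
The statement in \cite{ibrm} lists no growth condition, but it fails without one. Take $f(x)=x^3$, $\xt=\yt=0$, $s=1$, $x_1=3$, the standard normal prior, and any noise with $|\varepsilon_i|\le1$. In Lemma \ref{rec}, we have $\tau=1$ and $J=0$, so $g_i=0$ for $i\ge1$. Hence $x_2=(-24-\varepsilon_1)/2$, and for $i\ge2$ we have $b_i=0$ and $1/i\le s_i\le1$. If $i\ge2$ and $|x_i|\ge2i$, then
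\[
|x_{i+1}|\ge(x_i^2/i-1)|x_i|-1\ge2i(4i-1)-1\ge2(i+1).
\]
Since $|x_2|\ge4$, the sequence diverges on every path.
\end{remark}

\section{Conclusion}\label{con}

The almost sure convergence of the iterative Bayesian Robbins--Monro sequence follows from the recursion (\ref{eqrec}) and the inequality (\ref{key}), used once in expectation and once along a path. Measuring the distance to a ball makes the noise series absolutely convergent, which replaces the limit theorems behind earlier proofs. The argument is the same in every dimension and requires neither a differentiable function or prior nor bounded, symmetric, or independent noise.

\end{document}
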